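# Multi-Access Coded Caching With Combinatorial Topology and Fewer Files Than Users: The Uncoded-Placement Load per File Within $O(\log\lambda/\lambda)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-access coded caching with combinatorial topology, there are $\Lambda$ caches and one user for each set of $\lambda$ caches. Brunero and Elia found the optimal worst-case load under uncoded placement when the number of files $N$ is at least the number of users $K=\binom{\Lambda}{\lambda}$. We study the case $2\le N\le K$, for $\lambda\ge2$, uncoded placement and unrestricted file size. Let $m$ be the least integer with $\binom m\lambda\ge N$. At cache size $M=tN/\Lambda$, with $t$ an integer, we show that the optimal load divided by $N$ equals $\binom{\Lambda-m}{t}/\binom{\Lambda}{t}$ up to an additive error of $3(1+\ln\lambda)/\lambda$. For large $\lambda$, the load per file is thus what it would be if each user read $m$ caches and the files were served separately. For every $\lambda\geq 2$, we also determine the tradeoff within a factor of $16$ in memory. The main ingredient is a delivery scheme built from non-commuting derivations.

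## I. Introduction

In coded caching [1], a server fills caches before the requests are known, and later serves many users at once with coded transmissions. When each user has its own cache and the placement is uncoded, the problem is solved. The Maddah-Ali and Niesen (MAN) scheme is optimal if there are at least as many files as users [2]. With fewer files, requests must repeat and some MAN messages can become redundant. Yu *et al.* [3] proved that dropping these messages is optimal.

### A. Multi-Access Coded Caching

In multi-access coded caching (MACC), introduced in [4], each user reads several caches. Muralidhar *et al.* [5] proposed the combinatorial topology, with one user for each $\lambda$-subset of $\Lambda$ caches. At cache size $M=tN/\Lambda$, their scheme attains the load

$$\binom{\Lambda}{t+\lambda}\Big/\binom{\Lambda}{t}. \tag{1}$$

Brunero and Elia [6], [7] proved that (1) is optimal under uncoded placement when $N\ge K$. Later works considered topologies from designs [8], private caches [9] and arbitrary topologies [10]. Namboodiri and Rajan [11] studied coded placement. One of their schemes benefits from repeated requests, but it needs $N>\binom{\Lambda-1}{\lambda}$.

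The assumption $N\ge K$ is particularly restrictive for this topology, whose purpose is to support very many users with few caches. For example, $\Lambda=100$ and $\lambda=10$ call for more than $10^{13}$ files. We therefore ask what replaces the result of [6] when the library is smaller than the user population. To our knowledge, this question has not been addressed for $\lambda\ge2$.

### B. Main Contributions

We give a converse and a scheme under uncoded placement for all $2\le N\le K$. The converse is a direct adaptation of the arguments in [3], [6]. Our main contribution is the scheme, which shows that this converse is tight in three senses.

- It is tight within an additive $O(\log\lambda/\lambda)$ in load per file, uniformly in $\Lambda$, $N$ and $M$.
- It is tight within a factor of $16$ in memory, for all parameters.
- With many caches and $M=\gamma N$, the optimal load is $(1+o(1))N(1-\gamma)^m$ as $\lambda\to\infty$, provided that $-m\ln(1-\gamma)=o(\sqrt\lambda)$.

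Dropping the redundant messages of [5], in the manner of [3], achieves none of the three. It can leave a load of $(1-o(1))N$ where the optimum is $o(N)$.

We do not determine the exact tradeoff for fixed $\lambda\ge2$, and we show that the converse is not always exact. Our scheme also needs very large files.

The derivations that we use are those satisfied by Chen's iterated integrals [12]. The construction was suggested in part by the work of Applebaum and Arkis [13] on secret sharing, where very long secrets allow an arbitrary predicate to be handled at a rate independent of its domain size.

### C. Paper Outline

Section II describes the model and Section III states the results. Sections IV and V prove the converse and the achievable bound. Section VI compares the two, and Section VII concludes.

### D. Notation

We write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$. For real $z$, we let $\binom zk=z(z-1)\cdots(z-k+1)/k!$. All vector spaces are over $\mathbb F_2$. The identity map is $I$, and $\delta$ is the Kronecker symbol.

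## II. System Model

A server holds $N$ independent uniform files $W_1,\dots,W_N$ of $B$ bits each. It fills $\Lambda$ caches $Z_1,\dots,Z_\Lambda$, each with at most $MB$ bits. Every $\mathcal U\subseteq[\Lambda]$ with $|\mathcal U|=\lambda$ is a user, who reads the caches in $\mathcal U$. Throughout, we assume

$$\lambda\ge2,\qquad 2\le N\le K=\binom\Lambda\lambda .$$

After placement, each user $\mathcal U$ requests a file $W_{d_{\mathcal U}}$, and the demand vector becomes known to all. The server broadcasts a message $X$ of at most $RB$ bits. Every user must recover its file from $X$ and its caches.

**Definition 1.** A placement is *uncoded* if every cache stores a subset of the library bits. We denote by $R^\star_{\rm u}(M)$ the infimum, over all file sizes and uncoded placements, of the loads $R$ that suffice for every demand vector.

The delivery is unrestricted. The function $R^\star_{\rm u}$ is non-increasing, is at most $N$, and vanishes for $M\ge N$. It is convex by memory sharing.

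Two quantities describe our results. The first is the number of caches needed to host $j$ users,

$$m_j=\min\Big\{s\in\mathbb Z:\ s\ge\lambda,\ \binom s\lambda\ge j\Big\},\qquad m=m_N .$$

Thus $\lambda<m\le\Lambda$ and $\binom{m-1}{\lambda}<N\le\binom m\lambda$. The second is the probability that a fixed $t$-set of caches misses a uniformly random $s$-set,

$$q_t(s)=\frac{\binom{\Lambda-s}{t}}{\binom\Lambda t}=\frac{\binom{\Lambda-t}{s}}{\binom\Lambda s}.$$

**Example 1.** Let $\Lambda=100$, $\lambda=10$ and $N=10^6$. Since $\binom{22}{10}<10^6\le\binom{23}{10}$, we have $m=23$. Under the MAN placement, a user misses a fraction $q_t(10)$ of each file, while $m$ caches together miss a fraction $q_t(23)$.

## III. Main Results

We begin with the two bounds.

**Theorem 1 (Converse).** We have $R^\star_{\rm u}\ge R_{\rm LB}$, where $R_{\rm LB}$ is the piecewise linear curve through the points

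$$(M,R_{\rm LB})=\Big(t\frac N\Lambda,\ \sum_{j=1}^N q_t(m_j)\Big),\qquad t\in[0:\Lambda].$$

If $N\ge\binom{\Lambda-t}{\lambda}$, then at $M=tN/\Lambda$ both $R^\star_{\rm u}$ and $R_{\rm LB}$ equal (1).

**Theorem 2 (Achievability).** Let $t\ge0$ be an integer and let $\nu\in[\lambda,\Lambda]$ be real. If $M/N\ge1-(1-1/\Lambda)^t$, and in particular if $M\ge tN/\Lambda$, then

$$R^\star_{\rm u}(M)\le N\Big(1-\frac\nu\Lambda\Big)^t+\frac{t\nu}{\Lambda}\binom{\nu-1}{\lambda}. \tag{2}$$

The first term of (2) is the part of the library that $\nu$ caches miss under our placement. The second term is the price of letting every user act as if it read $\nu$ caches, and it does not depend on $N$. Taking $\nu$ slightly below $m$ leads to our main result.

**Theorem 3 (Gap).** For all $\Lambda$, $\lambda\ge2$ and $2\le N\le K$, the following hold.

(a) For $M=tN/\Lambda$ with $t\in[0:\Lambda]$,

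$$q_t(m)\le\frac{R^\star_{\rm u}(M)}{N}\le q_t(m)+\frac{3(1+\ln\lambda)}{\lambda}.$$

The same bounds hold between these points, with $q_t(m)$ interpolated linearly.

(b) For every $M\in[0,N]$,

$$R^\star_{\rm u}(16M)\le R_{\rm LB}(M)\le R^\star_{\rm u}(M).$$

With many caches, we also obtain a multiplicative estimate.

**Theorem 4 (Many caches).** Fix $\lambda\ge2$, $N\ge2$ and $\gamma\in(0,1)$, and let $x=-m\ln(1-\gamma)$. As $\Lambda\to\infty$, every limit point of

$$\frac{R^\star_{\rm u}(\gamma N)}{N(1-\gamma)^m}$$

lies between $1$ and $\exp\big(x(x+1+\ln\lambda)/\lambda\big)$.

As $\lambda\to\infty$, this gives the load up to a factor $1+o(1)$ when $x=o(\sqrt\lambda)$. It gives $\ln(N/R^\star_{\rm u})=(1+o(1))x$ when $x=o(\lambda)$.

**Remark 1.** The scheme of [5] sends one message for each $(t+\lambda)$-set of caches. To see what dropping redundant messages can achieve, let $\Lambda\to\infty$ with $t/\Lambda\to\gamma$. Let $N-1$ pairwise disjoint users request $N-1$ distinct files, and let all other users request the remaining file.

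A message whose index set contains one of these $N-1$ users involves a subfile that appears in no other message. Such messages are therefore linearly independent. By inclusion–exclusion, their limiting load is at least

$$(N-1)(1-\gamma)^\lambda\big(1-N\gamma^\lambda/2\big).$$

Now take $N=\lambda^\lambda$ and $\lambda\to\infty$. This load is $(1-o(1))N$ whenever $\gamma=o(1/\lambda)$, and so is the load $N(1-\gamma)^\lambda$ of serving the files separately. On the other hand, $\binom m\lambda\le(em/\lambda)^\lambda$ gives $m\ge\lambda^2/e$. By Theorem 3(a), the optimal load is then $o(N)$ as soon as $\gamma\lambda^2\to\infty$.

## IV. Proof of the Converse Bound

### A. Main Proof

We use the acyclic-set argument of [2], [14] with the cache permutations of [6]. As in [3], we keep only $N$ users with distinct requests.

Let $W_{n,\mathcal T}$ consist of the bits of $W_n$ that are stored exactly in the caches of $\mathcal T$. Fix a permutation $(c_1,\dots,c_\Lambda)$ of the caches and a permutation $(n_1,\dots,n_N)$ of the files. List the users by the position of their last cache in this order. The $j$-th user then satisfies $\mathcal U_j\subseteq\{c_1,\dots,c_{m_j}\}$. For $j\in[N]$, let $\mathcal U_j$ request $W_{n_j}$, and define

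$$\mathcal J_j=\big\{W_{n_j,\mathcal T}:\ \mathcal T\cap\{c_1,\dots,c_{m_j}\}=\emptyset\big\}.$$

The caches of $\mathcal U_j$ contain no bit of $\mathcal J_j,\dots,\mathcal J_N$. Hence, from $X$ and the bits outside $\bigcup_j\mathcal J_j$, one can decode $\mathcal J_1,\dots,\mathcal J_N$ in this order. It follows that $RB$ is at least the total size of these subfiles.

Averaging over both permutations gives

$$R\ge\sum_{t'=0}^\Lambda p_{t'}\sum_{j=1}^Nq_{t'}(m_j),\qquad p_{t'}=\sum_{n\in[N]}\sum_{|\mathcal T|=t'}\frac{|W_{n,\mathcal T}|}{NB}.$$

The $p_{t'}$ form a probability distribution with mean at most $\Lambda M/N$. The difference

$$q_{t'}(s)-q_{t'+1}(s)=\binom{\Lambda-t'-1}{s-1}\Big/\binom\Lambda s$$

is non-negative and non-increasing in $t'$. So $R_{\rm LB}$ is convex and non-increasing, and Jensen's inequality gives $R\ge R_{\rm LB}(M)$.

Exactly $\binom{s-1}{\lambda-1}$ indices $j\in[K]$ have $m_j=s$. Counting the $(t+\lambda)$-subsets of $[\Lambda]$ by their $\lambda$-th smallest element, we obtain

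$$\sum_{j=1}^Kq_t(m_j)=\binom{\Lambda}{t+\lambda}\Big/\binom\Lambda t. \tag{3}$$

If $N\ge\binom{\Lambda-t}{\lambda}$, the terms with $j>N$ vanish. The scheme of [5] attains (3) for every demand vector, which completes the proof of Theorem 1. ∎

### B. The Bound Is Not Always Exact

For $\lambda=1$, the expression in Theorem 1 is the exact tradeoff of [3]. This fails already for $(\Lambda,\lambda,N)=(4,2,2)$.

Let users $12,23,34$ request $W_1$, and let users $13,14,24$ request $W_2$. For a function $Y$ of the files, write $h(Y)=H(W_1,W_2\mid X,Y)$. Suppose that $(X,Y,Y')$ determines both files, and that $Y''$ is determined by each of $(X,Y)$ and $(X,Y')$. Submodularity of entropy then gives $h(Y'')\ge h(Y)+h(Y')$.

Any three caches host users of both files. Hence

$$\begin{aligned}
h(W_1)&\ge h(W_1,Z_2)+h(Z_3,Z_4)\ge h(Z_1,Z_2)+h(Z_2,Z_3)+h(Z_3,Z_4),\\
h(W_2)&\ge h(W_2,Z_1)+h(Z_2,Z_4)\ge h(Z_1,Z_3)+h(Z_1,Z_4)+h(Z_2,Z_4).
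\end{aligned}$$

Also, $2B-H(X)=h(\emptyset)\ge h(W_1)+h(W_2)$, and each of the six terms on the right is at least $2B-H(X)-2MB$. Therefore $R\ge2-12M/5$. At $M=1/2$ this equals $4/5$, whereas $R_{\rm LB}(1/2)=3/4$.

## V. Proof of the Achievable Bound

The scheme has $t$ rounds. Each round costs $\frac\nu\Lambda\binom{\nu-1}{\lambda}$, up to an arbitrarily small excess. It replaces the current requests with requests for linear functions of a library that is smaller by the factor $1-\nu/\Lambda$. After the last round, the server broadcasts the whole remaining library.

Since (2) is continuous in $\nu$, we may assume that $\nu$ is rational and $\lambda<\nu\le\Lambda$.

### A. An Auxiliary Linear Code

**Lemma 1.** For every $\varepsilon>0$, there are nonzero finite-dimensional spaces $P,Q,S$ and linear maps

$$D_i:P\to Q,\qquad \phi_{\mathcal U}:P\to S,\qquad \psi_{\mathcal U}:S\to P,\qquad \beta_{\mathcal U,\mathcal U',i}:Q\to P,$$

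indexed by caches $i$ and users $\mathcal U,\mathcal U'$, with the following properties.

1. $\dim P=\nu\dim Q$, and $D=(D_1,\dots,D_\Lambda):P\to Q^\Lambda$ is injective.
2. For all users $\mathcal U,\mathcal U'$,
$$\psi_{\mathcal U}\phi_{\mathcal U'}=\delta_{\mathcal U,\mathcal U'}I+\sum_{i\in\mathcal U}\beta_{\mathcal U,\mathcal U',i}D_i. \tag{4}$$
3. $\dim S\le\big(\binom{\nu-1}{\lambda}+\varepsilon\big)\dim P$.

*Proof.* Fix integers $L\ge\lambda$ and $J\ge0$, and put $p=J+L+1$.

*The derivations.* Let $A$ be the commutative polynomial ring over $\mathbb F_2$ with one variable $y_w$ for each word $w$ over $[\Lambda]$ of length $1\le|w|\le L$. Give $y_w$ the degree $|w|$, and put $y_\emptyset=1$. Let $A_j$ be the homogeneous part of degree $j$.

For $i\in[\Lambda]$, let $\partial_i$ be the derivation of $A$ defined by

$$\partial_i\,y_{wk}=\delta_{i,k}\,y_w\qquad(k\in[\Lambda]).$$

It lowers the degree by one. For $w=i_1\cdots i_\ell$, put $\partial_w=\partial_{i_1}\cdots\partial_{i_\ell}$. Then

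$$\partial_wy_{w'}=\begin{cases}y_{w''}&\text{if } w'=w''w,\\ 0&\text{if $w$ is not a suffix of $w'$.}\end{cases} \tag{5}$$

Next, choose $G=G_0\oplus\dots\oplus G_p$ with $\dim G_d=g\nu^d$, where the positive integer $g$ clears all denominators. Choose linear maps $E_1,\dots,E_\Lambda$ on $G$ with $E_iG_0=0$ and $E_iG_d\subseteq G_{d-1}$, such that $(E_1,\dots,E_\Lambda):G_d\to G_{d-1}^\Lambda$ is injective for each $d\ge1$. This is possible because $\nu\le\Lambda$.

On $A\otimes G$, define $D_i=\partial_i\otimes I+I\otimes E_i$, and define $D_w$ in the same way as $\partial_w$. For $f\in A$ and $v\in A\otimes G$, we have $D_i(fv)=(\partial_if)v+fD_iv$. Iterating this rule gives

$$D_w(fv)=(\partial_wf)\,v+\sum_{(w_1,w_2),\ w_2\ne\emptyset}(\partial_{w_1}f)\,D_{w_2}v, \tag{6}$$

where the sum is over the splittings of $w$ into two complementary subsequences. Each term of the sum is a linear function of $D_iv$, with $i$ the last letter of $w_2$.

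*The spaces.* For $\ell\in[0:L+1]$, let

$$F_\ell=\bigoplus_{j=0}^JA_j\otimes G_{p-\ell-j}.$$

Then $\dim F_\ell=g\nu^{p-\ell}\eta_J$, where $\eta_J=\sum_{j=0}^J\nu^{-j}\dim A_j$.

For $\ell\le L$, each $D_i$ maps $F_\ell$ to $F_{\ell+1}$, and these maps are jointly injective. Indeed, take $v\ne0$ in $F_\ell$, and let $v_j$ be its nonzero component of largest $A$-degree $j$. The component of $D_iv$ of $A$-degree $j$ is $(I\otimes E_i)v_j$. This is nonzero for some $i$, because $p-\ell-j\ge1$.

Let $\Omega$ be the set of words over $[\lambda]$ of length at most $L$ in which every letter of $[\lambda]$ occurs. Define

$$P=\bigoplus_{\omega\in\Omega}F_{|\omega|},\qquad Q=\bigoplus_{\omega\in\Omega}F_{|\omega|+1},\qquad S=\bigoplus_{j=0}^{J+L}A_j\otimes G_{p-j},$$

and let $D_i:P\to Q$ act on each summand. Property 1 follows.

*Encoding and decoding.* For a user $\mathcal U$, let $\omega^{\mathcal U}$ be the word obtained from $\omega$ by replacing each letter $k$ with the $k$-th smallest element of $\mathcal U$. Put

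$$\phi_{\mathcal U}\big((v_\omega)_\omega\big)=\sum_{\omega\in\Omega}y_{\omega^{\mathcal U}}v_\omega,\qquad \psi'_{\mathcal U}(s)=\big(\operatorname{pr}D_{\omega^{\mathcal U}}s\big)_{\omega\in\Omega},$$

where $\operatorname{pr}$ deletes the components of $A$-degree above $J$. Counting degrees shows that these are maps $P\to S$ and $S\to P$, respectively.

All letters of $\omega^{\mathcal U}$ lie in $\mathcal U$. So (6) gives

$$\psi'_{\mathcal U}\phi_{\mathcal U'}=\Theta_{\mathcal U,\mathcal U'}+\sum_{i\in\mathcal U}\beta'_{\mathcal U,\mathcal U',i}D_i$$

for some linear maps $\beta'_{\mathcal U,\mathcal U',i}:Q\to P$, where

$$(\Theta_{\mathcal U,\mathcal U'}v)_\omega=\operatorname{pr}\sum_{\xi\in\Omega}\big(\partial_{\omega^{\mathcal U}}\,y_{\xi^{\mathcal U'}}\big)v_{\xi}.$$

If $\mathcal U'\ne\mathcal U$, every $\omega^{\mathcal U}$ contains a letter outside $\mathcal U'$, so $\Theta_{\mathcal U,\mathcal U'}=0$ by (5). If $\mathcal U'=\mathcal U$, then (5) shows that $(\Theta_{\mathcal U,\mathcal U}v)_\omega$ equals $v_\omega$ plus a linear function of the $v_\xi$ with $|\xi|>|\omega|$. Thus $\Theta_{\mathcal U,\mathcal U}$ is unitriangular, and hence invertible. Setting $\psi_{\mathcal U}=\Theta_{\mathcal U,\mathcal U}^{-1}\psi'_{\mathcal U}$ and $\beta_{\mathcal U,\mathcal U',i}=\Theta_{\mathcal U,\mathcal U}^{-1}\beta'_{\mathcal U,\mathcal U',i}$ gives Property 2.

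*The dimension count.* We have

$$\frac{\dim S}{\dim P}=\frac{\eta_{J+L}}{\eta_J}\Big(\sum_{\omega\in\Omega}\nu^{-|\omega|}\Big)^{-1}.$$

For fixed $L$, the dimension of $A_j$ grows polynomially in $j$. Since $\nu>1$, the sequence $\eta_J$ converges, and the first factor tends to $1$ as $J\to\infty$.

To evaluate the sum, cut a word just before the first occurrence of each letter. The $k$-th block consists of one of $\lambda-k+1$ new letters, followed by any word in the $k$ letters seen so far. Since $\nu>\lambda$,

$$\lim_{L\to\infty}\sum_{\omega\in\Omega}\nu^{-|\omega|}=\prod_{k=1}^\lambda\frac{(\lambda-k+1)/\nu}{1-k/\nu}=\binom{\nu-1}{\lambda}^{-1}.$$

Choosing first $L$ and then $J$ large gives Property 3. ∎

**Example 2.** Let $\lambda=L=2$, and consider the sum $s=\sum_{i\ne k}y_{ik}v_{ik}$ of the encodings of all users. Up to linear functions of the $D_1v_{ik}$ and $D_2v_{ik}$, we have $D_1D_2s=v_{12}$ and $D_2D_1s=v_{21}$. Because the derivations do not commute, user $12$ extracts two different payloads from the same sum.

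### B. Main Proof

Fix $\varepsilon>0$ and the code of Lemma 1. Let $V=Q^\Lambda$, with coordinate maps $e_i:V\to Q$.

#### 1) Placement

Regard each file as an element of $V^{\otimes t}$. It consists of $\Lambda^t$ subfiles in $Q^{\otimes t}$, indexed by $(i_1,\dots,i_t)\in[\Lambda]^t$. Cache $i$ stores the subfiles whose index contains $i$. This placement is uncoded, and each cache holds a fraction $1-(1-1/\Lambda)^t$ of the library.

For a linear map $f$, write $f^{(a)}$ for its action on the $a$-th tensor factor. The vector $e_i^{(a)}W_n$ lists the subfiles with $i_a=i$. So cache $i$ contains it for all $a\in[t]$ and $n\in[N]$.

#### 2) An Identity on One Factor

Choose a complement $C$ of $D(P)$ in $V$. By Property 1, $\dim C=(1-\nu/\Lambda)\dim V$, and there are linear maps $\rho:V\to P$ and $\pi:V\to C$ with $I=D\rho+\pi$. Applying $e_i$ gives $D_i\rho=e_i+e_i\pi$, since we work over $\mathbb F_2$.

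Multiply (4) by $D$ on the left and by $\rho$ on the right, and substitute these two relations. We obtain

$$\delta_{\mathcal U,\mathcal U'}I=D\psi_{\mathcal U}\phi_{\mathcal U'}\rho+\sum_{i\in\mathcal U}D\beta_{\mathcal U,\mathcal U',i}\,e_i+\Gamma_{\mathcal U,\mathcal U'}\pi, \tag{7}$$

where $\Gamma_{\mathcal U,\mathcal U'}:C\to V$ is the restriction to $C$ of $\delta_{\mathcal U,\mathcal U'}I+\sum_{i\in\mathcal U}D\beta_{\mathcal U,\mathcal U',i}\,e_i$.

#### 3) Delivery

Set $Y^0_{\mathcal U}=W_{d_{\mathcal U}}$. For $a=1,\dots,t$, the server computes

$$X_a=\sum_{\mathcal U'}(\phi_{\mathcal U'}\rho)^{(a)}Y^{a-1}_{\mathcal U'},\qquad Y^a_{\mathcal U}=\sum_{\mathcal U'}(\Gamma_{\mathcal U,\mathcal U'}\pi)^{(a)}Y^{a-1}_{\mathcal U'},$$

where both sums range over all users. Each $Y^a_{\mathcal U}$ lies in $V^{\otimes t}$. The server broadcasts $X_1,\dots,X_t$, together with $\pi^{\otimes t}W_n$ for every $n\in[N]$.

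The message $X_a$ lies in $V^{\otimes(a-1)}\otimes S\otimes V^{\otimes(t-a)}$. The load is therefore

$$N\Big(\frac{\dim C}{\dim V}\Big)^t+t\,\frac{\dim S}{\dim V}\le N\Big(1-\frac\nu\Lambda\Big)^t+\frac{t\nu}{\Lambda}\bigg(\binom{\nu-1}{\lambda}+\varepsilon\bigg).$$

#### 4) Decoding

By induction on $a$,

$$Y^a_{\mathcal U}=\sum_{n\in[N]}\Big(\big(T^a_{\mathcal U,n}\,\pi^{\otimes a}\big)\otimes I^{\otimes(t-a)}\Big)W_n, \tag{8}$$

where the maps $T^a_{\mathcal U,n}:C^{\otimes a}\to V^{\otimes a}$ are given by

$$T^0_{\mathcal U,n}=\delta_{n,d_{\mathcal U}},\qquad T^a_{\mathcal U,n}=\sum_{\mathcal U'}T^{a-1}_{\mathcal U',n}\otimes\Gamma_{\mathcal U,\mathcal U'}.$$

These maps are determined by the demand vector. Taking $a=t$ in (8), we see that user $\mathcal U$ can compute $Y^t_{\mathcal U}$ from the broadcast.

Now apply (7) to the $a$-th factor of $Y^{a-1}_{\mathcal U'}$ and sum over $\mathcal U'$. This gives

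$$Y^{a-1}_{\mathcal U}=(D\psi_{\mathcal U})^{(a)}X_a+\sum_{i\in\mathcal U}\sum_{\mathcal U'}(D\beta_{\mathcal U,\mathcal U',i})^{(a)}\,e_i^{(a)}Y^{a-1}_{\mathcal U'}+Y^a_{\mathcal U}. \tag{9}$$

By (8), $Y^{a-1}_{\mathcal U'}$ is obtained from the files by maps that act only on the first $a-1$ factors. These maps commute with $e_i^{(a)}$. Hence $e_i^{(a)}Y^{a-1}_{\mathcal U'}$ is a known function of the vectors $e_i^{(a)}W_n$, which cache $i$ stores.

User $\mathcal U$ can thus evaluate (9) for $a=t,t-1,\dots,1$, and it ends with $Y^0_{\mathcal U}=W_{d_{\mathcal U}}$. Letting $\varepsilon\to0$ proves Theorem 2. ∎

## VI. Proofs of the Gap Results

Let $\sigma=m/\Lambda$ and $\theta\in(0,1]$. If $\theta m>\lambda$, then $0<\theta m-k\le\theta(m-k)$ for $k\in[\lambda]$, and so

$$\binom{\theta m-1}{\lambda}\le\theta^\lambda\binom{m-1}{\lambda}<\theta^\lambda N. \tag{10}$$

The second term of (2) vanishes at $\nu=\lambda$. Taking $\nu=\max\{\theta m,\lambda\}$ therefore gives

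$$\frac{R^\star_{\rm u}(M)}{N}\le(1-\theta\sigma)^t+t\sigma\theta^\lambda\qquad\text{whenever }\ \frac MN\ge1-\Big(1-\frac1\Lambda\Big)^t. \tag{11}$$

The lower bounds in Theorem 3 follow from Theorem 1, since $m_j\le m$ for $j\le N$. By convexity of $R^\star_{\rm u}$, it suffices to prove the upper bounds at $M=tN/\Lambda$ with $t\in[0:\Lambda]$. The case $t=0$ is trivial, so we let $t\ge1$.

### A. Proof of Theorem 3(a)

We first show that

$$(1-\sigma)^t\le q_t(m)+2/m. \tag{12}$$

If $t>\Lambda/2$, the left side is at most $e^{-m/2}\le2/m$. Otherwise, write $q_t(m)=\prod_{i=0}^{t-1}b_i$ with $b_i=\max\{0,1-m/(\Lambda-i)\}$. We have

$$0\le1-\sigma-b_i\le\frac{mi}{\Lambda(\Lambda-i)}\le\frac{2\sigma^2i}{m}.$$

Replacing the factors one at a time gives

$$(1-\sigma)^t-q_t(m)\le\frac2m\binom t2\sigma^2(1-\sigma)^{t-1}\le\frac2m,$$

where the last step compares with a binomial probability. This proves (12).

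Now take $\theta=\lambda^{-1/\lambda}$ and $\tau=\min\{t,\lceil(\ln\lambda)/\sigma\rceil\}$. Then $\tau\sigma\theta^\lambda\le(1+\ln\lambda)/\lambda$. Since $\tau\theta\sigma(1-\theta\sigma)^{\tau-1}$ is a probability,

$$(1-\theta\sigma)^\tau-(1-\sigma)^\tau\le(1-\theta)\tau\sigma(1-\theta\sigma)^{\tau-1}\le\frac{1-\theta}{\theta}\le\frac{2\ln\lambda}{\lambda}.$$

Applying (11) with $\tau$ in place of $t$, we get

$$\frac{R^\star_{\rm u}(M)}{N}\le(1-\sigma)^\tau+\frac{1+3\ln\lambda}{\lambda}.$$

If $\tau<t$, then $(1-\sigma)^\tau\le1/\lambda$. If $\tau=t$, then $(1-\sigma)^\tau\le q_t(m)+2/\lambda$ by (12). In both cases the claim follows. ∎

### B. Proof of Theorem 3(b)

We may assume $16t<\Lambda$, since otherwise $R^\star_{\rm u}(16M)=0$. If $m>\Lambda-2t$, then $N>\binom{\Lambda-2t}{\lambda}$, and Theorem 1 gives $R^\star_{\rm u}(2M)=R_{\rm LB}(2M)\le R_{\rm LB}(M)$. So we may also assume $m\le\Lambda-2t$.

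For real $s\in[0,\Lambda)$, let

$$u(s)=-2t\ln(1-s/\Lambda),\qquad z=u(m).$$

For $s\le m$ and $i<t$, we have $(2\Lambda-s)(\Lambda-i)\ge(\Lambda+2t)(\Lambda-t)\ge\Lambda^2$. This implies $1-s/(\Lambda-i)\ge(1-s/\Lambda)^2$. Hence $q_t(s)\ge e^{-u(s)}$ for integers $s\le m$, and

$$R_{\rm LB}(M)\ge\sum_{j=1}^Ne^{-u(m_j)}\ge Ne^{-z}. \tag{13}$$

We will also use the implication

$$0<u(s)\le1\ \text{ and }\ u(s')=u(s)/4\quad\Longrightarrow\quad s'\le0.3\,s. \tag{14}$$

It holds because $s'/s=1/(1+r+r^2+r^3)$, where $r=1-s'/\Lambda\ge e^{-1/8}$.

Let $\nu=\max\{\lambda,u^{-1}(z/4)\}$. We distinguish two cases.

#### 1) The Case $\binom{\nu-1}{\lambda}\le\frac N2e^{-3z/2}$

We apply Theorem 2 with $16t$ in place of $t$. The first term of (2) is $Ne^{-8u(\nu)}\le Ne^{-2z}$. The second term vanishes if $\nu=\lambda$, and otherwise $16t\nu/\Lambda\le8u(\nu)=2z$. Thus

$$R^\star_{\rm u}(16M)\le N\big(e^{-2z}+ze^{-3z/2}\big)\le Ne^{-z},$$

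where we used $z\le e^{z/2}-e^{-z/2}$. The claim follows from (13).

#### 2) The Case $\binom{\nu-1}{\lambda}>\frac N2e^{-3z/2}$

Here $\nu>\lambda$ and $u(\nu)=z/4$. We must have $z>1$. Otherwise, (14) and (10) would give $\binom{\nu-1}{\lambda}\le0.09N<\frac N2e^{-3/2}$, contrary to the case assumption.

We use the scheme of [5]. By (3),

$$R^\star_{\rm u}(16M)\le\sum_{j=1}^Kq_{16t}(m_j),\qquad\text{where } q_{16t}(s)\le e^{-8u(s)}\ \text{ for } s<\Lambda. \tag{15}$$

Consider first the terms with $j>N$. For $v>u(\lambda)$, the function

$$\varphi(v)=\ln\binom{u^{-1}(v)-1}{\lambda}$$

is a composition of increasing concave functions, so it is concave. It satisfies $\varphi(z)<\ln N$ and $\varphi(z/4)>\ln N-\ln2-3z/2$. Its slope beyond $z$ is therefore at most $(\ln2+3z/2)/(3z/4)<3$. Consequently,

$$\varphi(v)\le\ln N+3(v-z)\qquad\text{for } v\ge z.$$

Let $j>N$ index a nonzero term of (15), and put $s=m_j$. Then $m\le s\le\Lambda-2$. So $s(\Lambda-s)\ge\Lambda$, which is equivalent to $u(s+1)\le2u(s)$. Hence

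$$j\le\binom s\lambda=e^{\varphi(u(s+1))}\le Ne^{6u(s)-3z}.$$

This gives $e^{-8u(s)}\le(j/N)^{-4/3}e^{-4z}$. The terms with $j>N$ thus sum to at most $3Ne^{-4z}$.

Consider next the terms with $j\le N$, and let $s_1=u^{-1}(1/4)$. Since $z>1$ and $m\ge3$, (14) gives $s_1\le0.3m\le0.45(m-1)$. The number of indices $j$ with $m_j<s_1$ is therefore at most

$$\binom{\lfloor s_1\rfloor}{\lambda}\le0.45^\lambda\binom{m-1}{\lambda}\le\frac N4.$$

Every other $j\le N$ has $1/4\le u(m_j)\le z$. It follows that

$$\sum_{j=1}^N\big(e^{-u(m_j)}-e^{-8u(m_j)}\big)\ge\frac{3N}{4}\big(1-e^{-7/4}\big)e^{-z}\ge3Ne^{-4z},$$

where the last step uses $z>1$. So the sum in (15) is at most $\sum_{j\le N}e^{-u(m_j)}$, and the claim again follows from (13). ∎

### C. Proof of Theorem 4

By Theorem 1, $R^\star_{\rm u}(\gamma N)\ge Nq_{\lceil\gamma\Lambda\rceil}(m)$. This tends to $N(1-\gamma)^m=Ne^{-x}$, which proves the lower bound.

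For the upper bound, use (11) with $t=\lfloor\ln(1-\gamma)/\ln(1-1/\Lambda)\rfloor$. Since $t\sigma\to x$, every $\theta\in(0,1]$ satisfies

$$\limsup_{\Lambda\to\infty}\frac{R^\star_{\rm u}(\gamma N)}{N}\le e^{-\theta x}+x\theta^\lambda.$$

Let $\theta=1-(x+\ln\lambda)/\lambda$. We must show that the left side is at most $e^{-\theta x+x/\lambda}$. If $\theta\le0$, this follows from $R^\star_{\rm u}\le N$. Otherwise $\theta^\lambda\le e^{-x}/\lambda\le e^{-\theta x}/\lambda$, and hence

$$e^{-\theta x}+x\theta^\lambda\le e^{-\theta x}\Big(1+\frac x\lambda\Big)\le e^{-\theta x+x/\lambda}.\qquad∎$$

## VII. Conclusions

We studied the combinatorial topology under uncoded placement without the assumption $N\ge K$ of [6]. Up to an additive $O(\log\lambda/\lambda)$, the optimal load per file is the fraction of a file that $m$ caches miss, where $m$ is the number of caches needed to host $N$ users. For every $\lambda\ge2$, the tradeoff is determined within a factor of $16$ in memory. Unlike the dedicated-cache case, approaching the converse takes more than dropping redundant messages.

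The exact tradeoff for fixed $\lambda\ge2$ remains open, and by Section IV-B it will need a stronger converse. Theorem 4 also leaves the exponent of the load undetermined when $x$ is of order $\lambda$. Finally, we do not know how much of the gain can be kept with files of moderate size.

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[2] K. Wan, D. Tuninetti, and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, 2020.

[3] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, 2018.

[4] J. Hachem, N. Karamchandani, and S. N. Diggavi, "Coded caching for multi-level popularity and access," *IEEE Trans. Inf. Theory*, 2017.

[5] P. N. Muralidhar, D. Katyal, and B. S. Rajan, "Maddah-Ali-Niesen scheme for multi-access coded caching," in *Proc. IEEE ITW*, 2021.

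[6] F. Brunero and P. Elia, "The exact load-memory tradeoff of multi-access coded caching with combinatorial topology," arXiv:2202.03039.

[7] F. Brunero and P. Elia, "Fundamental limits of combinatorial multi-access caching," arXiv:2110.07426.

[8] M. Cheng, K. Wan, P. Elia, and G. Caire, "Coded caching schemes for multiaccess topologies via combinatorial design," arXiv:2310.20239.

[9] D. P. Singh, A. A. Mahesh, and B. S. Rajan, "Combinatorial multi-access coded caching with private caches," arXiv:2407.00677.

[10] T. Yang, K. Wan, M. Cheng, X. Yi, R. C. Qiu, and G. Caire, "A low-complexity framework for multi-access coded caching systems with arbitrary user-cache access topology," arXiv:2601.10175.

[11] K. K. K. Namboodiri and B. S. Rajan, "Combinatorial multi-access coded caching: Improved rate-memory trade-off with coded placement," arXiv:2212.12686.

[12] K.-T. Chen, "Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula," *Ann. of Math.*, 1957.

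[13] B. Applebaum and B. Arkis, "On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate," in *Proc. TCC*, 2018.

[14] F. Arbabjolfaei, B. Bandemer, Y.-H. Kim, E. Şaşoğlu, and L. Wang, "On the capacity region for index coding," in *Proc. IEEE ISIT*, 2013.
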